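# Concentration without a Threshold: McDiarmid's Inequality for Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal factor, the best constant in McDiarmid's inequality for an arbitrary Markov chain, when the inequality is required to survive a restart from a typical intermediate state. This constant is the time that the restarted chain needs to forget one nat of information. No stationarity, irreducibility or contractivity is assumed, and the classical constant is recovered for independent variables. In particular, Hoeffding's inequality from every starting point implies McDiarmid's. Moreover, a bound that holds after restarts but only above a threshold, like those obtained from Hellinger integrals, automatically extends to all deviations. The restarts cannot be dispensed with: we construct a stationary chain that concentrates once any short stretch of time is deleted, but whose full trajectory has a genuine threshold. As applications, we find the optimal order of the constant for hypercontractive chains, and we prove dimension-free inequalities for random walks and for the Langevin algorithm.

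## I. Introduction

Let $X^n=(X_1,\dots,X_n)$ be random variables, and let $f$ have bounded differences, that is,

$$|f(x^n)-f(y^n)|\le c_i\quad\text{whenever $x^n$ and $y^n$ differ only in coordinate $i$.}\tag{1}$$

For independent variables, McDiarmid's inequality [2] states that

$$\mathbb P(|f-\mathbb Ef|\ge t)\le 2\exp\left(-\frac{2t^2}{M\sum_i c_i^2}\right)\tag{2}$$

with $M=1$. Its restriction to sums $\sum_i f_i(X_i)$ is Hoeffding's inequality.

Esposito and Mondelli [1] treat dependent variables by comparing the joint law $\mathcal P$ with the product $\mathcal Q$ of the marginals. For $c_i=1/n$, $\alpha>1$ and $\beta=\alpha/(\alpha-1)$, they obtain

$$\mathbb P(|f-\mathcal Q(f)|\ge t)\le 2^{1/\beta}\exp\left(-\frac{2nt^2-D_\alpha(\mathcal P\|\mathcal Q)}{\beta}\right).\tag{3}$$

The Rényi divergence $D_\alpha$ typically grows with $n$, so (3) is informative only when $t$ exceeds a threshold. They conjecture that the threshold comes from the method. This leaves two questions about Markov chains, their main example. Which chains satisfy (2), and with which constant? Can a chain concentrate above a threshold and fail to do so below it?

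We show that the answers depend on whether the chain may be restarted from an intermediate state. With restarts, three quantities agree up to universal constants (Theorem 1):

- the constant in McDiarmid's inequality;
- the constant in a bound for averages at the single, extreme deviation $t=1/2$;
- the time needed to forget one nat of Rényi divergence.

In this setting the threshold can therefore always be removed. Without restarts it can be real, at an arbitrarily small level, and McDiarmid's inequality follows neither from concentration on shorter windows nor from concentration of statistics of any fixed order (Theorem 2).

Section I-A reviews earlier work, and Section II introduces the forgetting time. The main results are stated in Section III and applied in Section IV. Section V concludes. The two main proofs are in the appendices.

### A. Related Work

Marton [3], Samson [4], and Kontorovich and Ramanan [5] prove (2) under contraction or mixing assumptions in total variation. Paulin [6] obtains $M=O(t_{\rm mix})$, where $t_{\rm mix}$ is the mixing time. These conditions are sufficient only. In high dimension they can overestimate $M$ by an unbounded factor.

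The closest result is that of Dedecker and Gouëzel [7]. For a stationary, irreducible and aperiodic chain, they show that (2) holds for all $n$ with some finite $M$ if and only if the chain is geometrically ergodic; see also [9]. This does not determine the size of $M$. Havet, Lerasle, Moulines and Vernet [8] give an explicit upper bound in terms of a recurrent set.

We borrow from [7] the use of a martingale along the visits to a good set, and the removal of coordinates with large $c_i$. Our telescoping decomposition of $f$ is a variant of [8, Lemma 1]. In those works the good set is supplied by the hypotheses, and the chain converges from it in total variation. Here no such convergence is available, and the good sets must be constructed.

For sums, a spectral gap gives Hoeffding's inequality [10]. Mixing coefficients give inequalities with logarithmic losses [12], [13]. The change-of-measure approach of [1] is developed further in [11].

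## II. Preliminaries

State spaces are standard Borel, functions are measurable, and logarithms are natural. We write $\|\mu-\nu\|_{TV}=\sup_B|\mu(B)-\nu(B)|$.

### A. Hellinger integral and Rényi divergence

For $\nu\ll\mu$ and $\alpha>1$, the Hellinger integral is

$$H_\alpha(\nu\|\mu)=\int\Big(\frac{d\nu}{d\mu}\Big)^\alpha d\mu=e^{(\alpha-1)D_\alpha(\nu\|\mu)}.$$

It is convex in $\nu$, multiplicative over products, and does not increase under Markov kernels. With $\beta=\alpha/(\alpha-1)$, Hölder's inequality gives the change of measure used in [1]:

$$\nu(E)\le\mu(E)^{1/\beta}H_\alpha^{1/\alpha}(\nu\|\mu).\tag{4}$$

### B. Markov kernels and restarts

Throughout, $X^n$ is a Markov chain and $X_0$ is a constant. The kernel $K_i$ leads from time $i-1$ to time $i$, and $K_{s,u}=K_{s+1}\cdots K_u$. We denote by $\mathbb P_{r,x}$ the law of the chain restarted from $x$ at time $r$. The case $r=0$ is the original chain.

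To accommodate chains whose speed changes, we fix weights $w_i\ge1$ and measure time by

$$\ell(s,u)=\sum_{s<i\le u}\frac1{w_i}.$$

Unless stated otherwise, $w_i=1$, so that $\ell(s,u)=u-s$.

### C. The forgetting time

**Definition 1.** For $0\le r<s<u\le n$, let

$$\vartheta_{r,x}(s,u)=\sup_{A,B}\big|\operatorname{Cov}_{r,x}\big(\mathbf 1_A(X_s),\mathbf 1_B(X_u)\big)\big|.$$

The *forgetting time* $\tau$ is the infimum of the positive numbers for which

$$\mathbb E\,\vartheta_{r,X_r}(s,u)\le e^{-\ell(s,u)/\tau}\qquad\text{for all }0\le r<s<u\le n.\tag{5}$$

Thus $\vartheta$ is Rosenblatt's strong mixing coefficient of the restarted chain. It is at most $1/4$. It is measurable in $x$, because the supremum may be taken over countable generating algebras. Replacing the indicators by $[0,1]$-valued functions does not change it. Hence, for $0\le h\le1$, the variable $\psi=\mathbb E_{r,x}[h(X_u)\mid X_s]-\mathbb E_{r,x}h(X_u)$ satisfies

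$$\mathbb E_{r,x}\,\psi_+=\tfrac12\mathbb E_{r,x}|\psi|\le\vartheta_{r,x}(s,u).\tag{6}$$

The same holds with $X_s$ and $X_u$ exchanged.

**Lemma 1.** *Let $\mu=\delta_xK_{r,s}$. Then $\vartheta_{r,x}(s,u)$ is the smallest $\vartheta$ such that, for all $\nu\ll\mu$ and all $\alpha>1$,*

$$\|\nu K_{s,u}-\mu K_{s,u}\|_{TV}\le\vartheta^{1/\beta}H_\alpha^{1/\alpha}(\nu\|\mu).$$

*Proof.* For an event $B$, put $\psi=K_{s,u}(B|\cdot)-\mu K_{s,u}(B)$. By (6), $\mu(\psi_+^\beta)\le\vartheta_{r,x}(s,u)$. Hölder's inequality then bounds $\nu(\psi)$ as claimed. For the converse, take $\nu=\mu(\cdot|A)$ and let $\alpha\to\infty$. ∎

When $\vartheta=e^{-\ell/\tau}$, the right-hand side equals $\exp((D_\alpha-\ell/\tau)/\beta)$. In this sense, each nat is forgotten in time $\tau$.

**Lemma 2.**

1. *If $\varrho$ is the maximal correlation of $X_s$ and $X_u$ under $\mathbb P_{r,x}$, then $\vartheta_{r,x}(s,u)\le\varrho/4$.*
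2. *For every probability measure $\pi$, we have $\mathbb E\,\vartheta_{r,X_r}(s,u)\le\mathbb E\|K_{s,u}(\cdot|X_s)-\pi\|_{TV}$.*
3. *If the left-hand side of (5) is always at most $Ae^{-\ell(s,u)/\tau_0}$, with $A\ge1$, then $\tau\le(1+\log A)\tau_0$.*

*Proof.* Indicators have variance at most $1/4$, which gives the first claim. For the second, write the covariance as

$$\mathbb E_{r,x}\big[(\mathbf 1_A(X_s)-\mathbb P_{r,x}(X_s\in A))\,(K_{s,u}(B|X_s)-\pi(B))\big].$$

For the third, take the geometric mean of the assumed bound and the trivial bound $1/e$, with weight $1/(1+\log A)$ on the former. ∎

**Example 1 (Parallel chains).** Suppose that $X^n$ consists of any number of independent chains, all of whose kernels have Dobrushin coefficient at most $1/2$. The squared maximal correlation is at most the Dobrushin coefficient [14]. The maximal correlation of independent pairs is the largest of their maximal correlations [15]. Hence $\vartheta_{r,x}(s,u)\le2^{-(u-s)/2}$, and $\tau\le3$.

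## III. Main results

We compare a strong concentration property with a very weak one.

Let $\mathsf M$ be the smallest number, at least $1$, such that

$$\mathbb E\exp\big(f-\mathbb E[f\mid X^r]\big)\le\exp\Big(\frac{\mathsf M}{8}\sum_{i>r}w_ic_i^2\Big)\tag{7}$$

for every $0\le r<n$ and every bounded $f$ satisfying (1) for $i>r$. The dependence of $f$ on $X^r$ is unrestricted. By the Chernoff bound,

$$\mathbb P\big(|f-\mathbb E[f\mid X^r]|\ge t\big)\le2\exp\left(-\frac{2t^2}{\mathsf M\sum_{i>r}w_ic_i^2}\right).\tag{8}$$

For $r=0$ and $w_i=1$, this is (2).

Next, for $0\le r<s<u\le n$ and $[0,1]$-valued functions $f_i$, consider the average

$$\bar f=\frac1{\ell(s,u)}\sum_{s<i\le u}\frac{f_i(X_r,X_i)}{w_i}.$$

Let $\mathsf T$ be the infimum of the positive numbers for which every such average has some centre $m(X_r)$ with

$$\mathbb P\big(|\bar f-m(X_r)|\ge\tfrac12\big)\le2e^{-\ell(s,u)/\mathsf T}.\tag{9}$$

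The deviation $1/2$ is the largest meaningful one, since $\bar f\in[0,1]$ and the centre is free.

**Theorem 1.** *For every Markov chain and all weights $w_i\ge1$,*

$$\frac\tau3\ \le\ \frac{\mathsf T}{2}\ \le\ \mathsf M\ \le\ \big(1+50\sqrt\tau\big)^2.$$

*In particular, $\mathsf M$, $1+\mathsf T$ and $1+\tau$ agree up to universal factors.*

The proof is given in Appendix A. For independent variables $\tau=0$, and we recover McDiarmid's constant exactly. We have not optimised the number $50$.

Applying the theorem to each restarted chain gives the following statement, which involves no information measure.

**Corollary 1.** *Suppose that Hoeffding's inequality holds with constant $a\ge1$ under every $\mathbb P_{r,x}$. Then McDiarmid's inequality holds with constant $8000a$ under every $\mathbb P_{r,x}$.*

Indeed, each restarted chain has $\mathsf T\le2a$, hence $\tau\le3a$. For a random walk on a group, all restarts are translates of the walk from the identity, so it suffices to check that walk.

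**Remark 1 (Removing the threshold).** Suppose that, after every restart, each window of $\ell$ variables has Rényi divergence at most $\delta\ell$ from the product of its marginals. Then (3) has threshold $\sqrt{\delta/2}$. As soon as this is below $1/2$, it gives $\mathsf T\le2\beta/(1-2\delta)$. Theorem 1 then yields (2) for all $t$, around the true mean, with $M=O(\beta/(1-2\delta))$.

**Remark 2 (The Markov property).** Consider the equal mixture of $\mathrm{Ber}(\frac12+\varepsilon)^{\otimes n}$ and $\mathrm{Ber}(\frac12-\varepsilon)^{\otimes n}$. Given any past, its averages concentrate above the level $\varepsilon$. Its empirical mean does not concentrate below that level. Thus Theorem 1 does not extend to arbitrary processes.

Our second result shows that the restarts are equally necessary.

**Theorem 2.** *For all integers $R\ge1$ and $n\ge3R$, there is a stationary, time-homogeneous Markov chain on a finite state space with the following properties.*

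1. *If $f$ satisfies (1) and $c_i=0$ on some $2R$ consecutive indices, then there is a number $m_f$ such that, for all $t>0$,*
$$\mathbb P(|f-m_f|\ge t)\le2\exp\left(-\frac{t^2}{16000\sum_ic_i^2}\right).$$
2. *There is an $f$ satisfying (1) with $c_i=1$ such that $\mathbb P(f=0)\ge\frac14$ and $\mathbb P(f=R)\ge\frac14$.*

The construction is given in Appendix B.

**Remark 3 (A genuine threshold).** Fix $\varepsilon=R/n$ and let $n$ grow. Let $f$ depend on a window of length $\ell\le n$, with $c_i=1/\ell$. If $\ell\le n-2R$, the first property applies by stationarity. Otherwise, fixing $2R$ consecutive coordinates changes $f$ by at most $6\varepsilon$. On every window, therefore,

$$\mathbb P(|f-m_f|\ge t)\le2e^{-\ell t^2/64000}\qquad\text{for }t\ge12\varepsilon.$$

At $t=\varepsilon/2$ and $\ell=n$, the second property gives a function for which this probability is at least $1/4$, whatever the centre.

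**Remark 4 (Statistics of fixed order).** Fix $k$ and take $R=\lfloor n/(2k+2)\rfloor$. Consider $f=\sum_{|S|\le k}f_S(X_S)$, with $c_i=\sum_{S\ni i}(\sup f_S-\inf f_S)$. Each $S$ misses one of $k+1$ disjoint intervals of length $2R$. So $f$ is a sum of $k+1$ functions covered by the first property. Adding their sub-Gaussian norms gives (2) for all such $f$, with $M=O(k)$. General functions require $M\ge R^2/(5n)$, which is of order $n/k^2$.

## IV. Applications

We apply Theorem 1 in three settings considered in [1]:

1. hypercontractive chains, where the optimal constant is doubly logarithmic in the Hellinger integral (Section IV-A);
2. random walks, which have no stationary law (Section IV-B);
3. Markov Chain Monte Carlo, where we obtain a bound free of the dimension and of the starting point (Section IV-C).

### A. Hypercontractive Markov chains

Write $\mathcal P_i$ for the law of $X_i$.

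**Theorem 3.** *Let $H\ge16$. Suppose that, for $2\le i\le n$ and all $h$,*

$$\|K_ih\|_{L^4(\mathcal P_{i-1})}\le\|h\|_{L^2(\mathcal P_i)},\qquad H_2(\mathcal P_{X_{i-1}X_i}\|\mathcal P_{i-1}\otimes\mathcal P_i)\le H.$$

*Then $\mathsf M=O(\log\log H)$. This order is optimal, even for inequality (2) and for stationary reversible chains.*

*Proof.* Jensen's inequality applied to $|h|^{p/2}$ shows that $K_i$ is a contraction from $L^p$ to $L^{2p}$ for all $p\ge2$. Expanding the hypothesis to second order at $h=1$ shows that $K_i$ contracts centred functions in $L^2$ by the factor $3^{-1/2}$.

Put $m=\lceil\log_2\log H\rceil$ and $p=2^m$. For $u-s\ge m$ and every event $B$, it follows that

$$\|K_{s+1,u}\mathbf 1_B-\mathcal P_u(B)\|_{L^p(\mathcal P_{s+1})}\le3^{-(u-s-m)/2}.$$

Let $k_x=dK_{s+1}(\cdot|x)/d\mathcal P_{s+1}$. Interpolation gives $\|k_x\|_{p/(p-1)}\le\|k_x\|_2^{2/p}$, and the $\mathcal P_s$-average of the latter is at most $H^{1/p}\le e$. By Hölder's inequality,

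$$\mathbb E\|K_{s,u}(\cdot|X_s)-\mathcal P_u\|_{TV}\le e\,3^{-(u-s-m)/2}.$$

This is trivial for $u-s<m$. Lemma 2 gives $\tau\le m+4$, which proves the upper bound.

For the lower bound, let $P_\rho$ be the kernel on $\{\pm1\}^d$ that flips each coordinate independently with probability $(1-\rho)/2$. It is a contraction from $L^2$ to $L^4$ when $0\le\rho\le3^{-1/2}$ [16]. Take $k$ odd, $n=2k$ and $d=2^{3k+8}$. Run $K=\frac12(P_{1/2}+P_{1/4})$ from the uniform law. The hypotheses hold with $H=2^d$, so $\log\log H=O(k)$.

Let $\sigma_j=1$ if the step from $j$ to $j+1$ uses $P_{1/2}$, and $\sigma_j=-1$ otherwise. Put $\Sigma_i=\sigma_i+\dots+\sigma_{i+k-1}$, an odd integer, and $\theta=2^{-3k/2}$. Given the $\sigma_j$, the inner product $\langle X_i,X_{i+k}\rangle$ is a sum of $d$ independent signs of mean $\theta2^{\Sigma_i/2}$. By Hoeffding's inequality,

$$g_i=\operatorname{sign}\big(\langle X_i,X_{i+k}\rangle-d\theta\big)$$

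differs from $\operatorname{sign}\Sigma_i$ with probability at most $e^{-d\theta^2/32}=e^{-8}$.

The function $f=\sum_{i\le k}g_i$ has $c_i=2$. It is within $2e^{-4}k$ in $L^2$ of $f_0=\sum_{i\le k}\operatorname{sign}\Sigma_i$. Moreover,

$$\operatorname{Cov}\Big(f_0,\sum_{j<n}\sigma_j\Big)=k\,\mathbb E|\Sigma_1|\ge k\sqrt{k/3}.$$

So $f_0$ has standard deviation at least $k/\sqrt6$, and $f$ has standard deviation at least $k/3$. Integrating (2) gives $\operatorname{Var}f\le4Mn$, whence $M\ge k/72$. ∎

The same double logarithm is familiar from bounds on mixing times [17].

*1) Comparison with [1, Theorem 2].* For fixed hypercontractivity exponents, that result has a threshold of order $\sqrt{\log(1/p_{\min})}$, where $p_{\min}$ is the smallest marginal probability. Theorem 3 has no threshold and applies with $H=\max\{16,1/p_{\min}\}$.

*2) Comparison with [10].* The chain in the lower bound has spectral gap $5/8$. It therefore satisfies Hoeffding's inequality with constant $11/5$. Consequently, spectral bounds for sums cannot be extended to all functions with bounded differences.

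*3) Comparison with [6]–[8].* Lemma 2 gives $\tau=O(t_{\rm mix})$, which recovers the order in [6]. For $N$ parallel binary symmetric chains with flip probability $1/4$, the mixing time is of order $\log N$, whereas $\tau\le3$. Lemma 2 also covers geometric ergodicity. If $\|K^j(\cdot|x)-\pi\|_{TV}\le V(x)\rho^j$ with $V\ge1$, and $\sup_s\mathbb EV(X_s)\le A$, then $\tau\le(1+\log A)/\log(1/\rho)$.

### B. Non-contracting Markov chains

**Corollary 2.** *Let $X_i=\xi_1+\dots+\xi_i$, where the $\xi_i$ are i.i.d. with an arbitrary law on $\mathbb R^d$. Every $f$ satisfying (1) obeys*

$$\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\left(-\frac{t^2}{2600\sum_i i\,c_i^2}\right).$$

*Proof.* We use the argument of Dembo, Kagan and Shepp [18]. Under $\mathbb P_{r,x}$, a function of $X_u$ is symmetric in $b=u-r$ i.i.d. increments. Conditioning on the first $a=s-r$ of them multiplies the variance of the $k$-th level of its Hoeffding decomposition by $\binom ak/\binom bk\le a/b\le s/u$. The maximal correlation is therefore at most $\sqrt{s/u}$.

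Take $w_i=i$. Then $\ell(s,u)\le\log(u/s)$, so $\tau\le2$ and $\mathsf M\le5200$. ∎

The growth of the weights in (7) is optimal. For the simple symmetric random walk, the signs of $X_s$ and $X_{2s}$ have covariance bounded away from zero. By Theorem 1, any weights with bounded $\mathsf M$ must then satisfy $\sum_{s<i\le2s}1/w_i=O(1)$.

### C. Markov Chain Monte Carlo

Let $U\in C^2(\mathbb R^d)$ satisfy $\kappa I\preceq\nabla^2U\preceq LI$, with $\kappa>0$. The unadjusted Langevin algorithm is

$$X_i=X_{i-1}-h_i\nabla U(X_{i-1})+\sqrt{2h_i}\,\xi_i.$$

Here the $\xi_i$ are independent standard Gaussian vectors, $0<h_i\le1/L$, and $X_0$ is any fixed point. Concentration of weighted sums along this chain is studied in [19]. We treat all functions with bounded differences.

**Corollary 3.** *Every $f$ satisfying (1) obeys*

$$\mathbb P(|f-\mathbb Ef|\ge t)\le2\exp\left(-\frac{\kappa t^2}{1301\sum_ic_i^2/h_i}\right).$$

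*Proof.* Take $w_i=1/(\kappa h_i)$. The map $x\mapsto x-h_i\nabla U(x)$ is $(1-\kappa h_i)$-Lipschitz. One step therefore turns a Poincaré constant $v$ into at most $(1-\kappa h_i)^2v+2h_i$. Hence every $\delta_xK_{r,s}$ has Poincaré constant at most $2/\kappa$.

We next use a discrete form of the reverse Poincaré inequality [20]. Put $g_i=K_{i,u}\mathbf 1_B$. Differentiating under the expectation gives, for $i<u$,

$$|\nabla g_{i-1}|^2\le e^{-2\kappa h_i}K_i|\nabla g_i|^2.$$

Gaussian integration by parts and Bessel's inequality give, for $i\le u$,

$$2h_i|\nabla g_{i-1}|^2\le e^{-2\kappa h_i}\big(K_i(g_i^2)-g_{i-1}^2\big).$$

Combining the two, for $s<i\le u$,

$$2h_ie^{2\ell(s,i)}|\nabla g_s|^2\le K_{s,i}(g_i^2)-K_{s,i-1}(g_{i-1}^2).$$

The right-hand sides sum to at most $1/4$. With $\ell=\ell(s,u)$, we also have $\sum_i2\kappa h_ie^{2\ell(s,i)}\ge e^{2\ell}-1$. Therefore

$$\vartheta_{r,x}(s,u)^2\le\frac14\sup_B\operatorname{Var}_{r,x}g_s(X_s)\le\frac1{8(e^{2\ell}-1)}.$$

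Together with $\vartheta\le1/4$, this gives $\vartheta\le e^{-\ell}$. Thus $\tau\le1$ and $\mathsf M\le51^2$. ∎

For example, let $\Gamma=\sum_ih_i$ and $\pi\propto e^{-U}$. Consider the worst-case error $\sup_g|\Gamma^{-1}\sum_ih_ig(X_i)-\pi(g)|$ over any countable class of $[0,1]$-valued functions. It deviates from its mean by $t$ with probability at most $2e^{-\kappa\Gamma t^2/1301}$.

## V. Conclusions

For a Markov chain observed together with its restarts, the McDiarmid constant is equivalent to the forgetting time, and a bound for averages at the largest possible deviation already implies the full inequality. This confirms the conjecture of [1] in that setting.

For a single initial law, Theorem 1 provides a sufficient condition, and we do not characterise the optimal constant. Theorem 2 shows that thresholds can then be real, and that the constant is controlled neither by shorter windows nor by statistics of fixed order.

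## Appendix A: Proof of Theorem 1

### A. Concentration implies forgetting

The average $\bar f$ has $\sum_{i>r} w_ic_i^2=1/\ell(s,u)$. Hence (8) at $t=1/2$ gives $\mathsf T\le2\mathsf M$.

To bound $\tau$, we follow the mass of a signed measure that escapes cancellation, as in the construction of maximal couplings [21]. Fix $r<s<u$ and $\varepsilon>0$. From a countable generating algebra, choose measurably a set $A_x$ that attains the supremum over $A$ in $\vartheta_{r,x}(s,u)$ up to $\varepsilon$. For $s<i\le u$, define

$$\phi_s=\mathbf 1\{X_s\in A_{X_r}\}-\mathbb P(X_s\in A_{X_r}\mid X_r),\qquad\phi_i=\mathbb E[\phi_s\mid X_r,X_i],\qquad f_i=\mathbf 1\{\phi_i>0\}.$$

The pairs $(X_r,X_i)_{i\ge s}$ form a Markov chain, so $\phi_i=\mathbb E[\phi_{i-1}\mid X_r,X_i]$. Consequently,

$$(\phi_i)_+\le f_i\,\mathbb E[(\phi_{i-1})_+\mid X_r,X_i].$$

The same holds for the negative parts, with $1-f_i$ in place of $f_i$. Since $|\phi_s|\le1$, induction gives

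$$(\phi_u)_+\le\mathbb P(\bar f=1\mid X_r,X_u),\qquad(\phi_u)_-\le\mathbb P(\bar f=0\mid X_r,X_u).$$

Given $X_r$, the two left-hand sides have the same expectation, which is at least $\vartheta_{r,X_r}(s,u)-\varepsilon$. Any centre is at distance at least $1/2$ from $0$ or from $1$. Letting $\varepsilon\to0$ and writing $\ell=\ell(s,u)$, we obtain from (9)

$$\mathbb E\,\vartheta_{r,X_r}(s,u)\le\min\big\{\tfrac14,\,2e^{-\ell/\mathsf T}\big\}\le\big(\tfrac14\big)^{1/3}\big(2e^{-\ell/\mathsf T}\big)^{2/3}=e^{-2\ell/(3\mathsf T)}.$$

Thus $\tau\le\frac32\mathsf T$.

### B. Construction of good sets

In this subsection, $0<z\le1/16$, and $(Y_j)_{j\ge0}$ is a Markov chain. We assume that the strong mixing coefficient of $Y_j$ and $Y_k$ is at most $z^{12(k-j)}$ for all $j<k$.

**Lemma 3.** *Suppose that $\mathbb P(Y_i\in B_i)\le z^3$ for all $i>j$. Then, for $k\ge0$ and $0\le g\le1$,*

$$\mathbb E\Big[g(Y_j)\prod_{i=1}^k\mathbf 1_{B_{j+i}}(Y_{j+i})\Big]\le z^{2k}\big(\mathbb Eg(Y_j)\big)^{3/4}.$$

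*Proof.* We induct on $k$, for all $j$ simultaneously. Let $p=\mathbb Eg(Y_j)$. The left-hand side is at most $p$, which suffices if $p^{1/4}\le z^{2k}$. This covers $k=0$.

Otherwise, choose $1\le m\le k$ with $z^{2m}<p^{1/4}\le z^{2m-2}$, and discard the first $m-1$ indicators. By the Markov property, we may then replace $g(Y_j)$ by $\tilde g(Y_{j+m})=\mathbb E[g(Y_j)\mid Y_{j+m}]$. We have

$$\tilde g\,\mathbf 1_{B_{j+m}}\le p\,\mathbf 1_{B_{j+m}}+(\tilde g-p)_+,$$

and $(\tilde g-p)_+$ has mean at most $z^{12m}$ by (6). Apply the induction hypothesis, at time $j+m$, to $\mathbf 1_{B_{j+m}}$ and to $(\tilde g-p)_+$. This gives the bound

$$z^{2(k-m)}\big(pz^{9/4}+z^{9m}\big)\le z^{2k}p^{3/4}\big(z^{1/4}+z^m\big)\le z^{2k}p^{3/4}.\qquad∎$$

The next lemma turns this averaged estimate into one that holds from every state of suitable sets.

**Lemma 4.** *Suppose also that the state space of $Y_j$ is a single point for all large $j$. Let $\mathbb P(Y_j\notin D_j)\le z^3/2$ for all $j$. Then there are sets $G_j\subseteq D_j$, equal to the whole space for large $j$, such that $N_j=\min\{k\ge1:Y_{j+k}\in G_{j+k}\}$ satisfies*

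$$\mathbb P(N_j>k)\le z^{2k},\qquad\mathbb P(N_j>k\mid Y_j=y)\le z^k\quad(y\in G_j,\ k\ge1).$$

*Proof.* We construct the sets backwards in $j$, maintaining $\mathbb P(Y_j\notin G_j)\le z^3$. Suppose that $G_i$ is defined for $i>j$. This determines $N_j$, and Lemma 3 with $g=1$ gives the first bound.

Let $A_k=\{y:\mathbb P(N_j>k\mid Y_j=y)>z^k\}$ and $p_k=\mathbb P(Y_j\in A_k)$. Lemma 3 with $g=\mathbf 1_{A_k}$ gives $z^kp_k\le z^{2k}p_k^{3/4}$, so $p_k\le z^{4k}$. Set $G_j=D_j\setminus\bigcup_{k\ge1}A_k$. The induction continues because $\sum_{k\ge1}z^{4k}\le z^3/2$. ∎

### C. Forgetting implies concentration

Let $\tau>0$ satisfy (5); the case $\tau=0$ follows by taking a limit. Fix $r$ and $f$ as in (7), and put

$$\Lambda=480+12\max\{0,\log(1/\tau)\},\qquad z=e^{-\Lambda/12},\qquad L=\Lambda\tau.$$

We prove (7) with the constant

$$M_0=1+4L+(1+L)e^{39}z.$$

This suffices. Indeed, $e^{39}z\le\min\{1,\tau\}$ and $L\le480\tau+12\sqrt\tau$, so $M_0\le1+\tau+5L\le(1+50\sqrt\tau)^2$.

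We will take infima of $f$ over sets of coordinates. These are universally measurable and can be integrated against the kernels [22, Ch. 7].

**Step 1: Removing large differences.** Let $F$ be the set of $i>r$ with $w_ic_i>8/(1+L)$. Let $\tilde f$ be the infimum of $f$ over the coordinates in $F$. Then

$$0\le f-\tilde f\le\sum_{i\in F}c_i\le\frac{M_0}8\sum_{i\in F}w_ic_i^2.$$

It is therefore enough to treat $\tilde f$, which has $c_i=0$ on $F$. From now on we assume that $w_ic_i\le8/(1+L)$ for all $i>r$.

**Step 2: Blocks and good sets.** Extend the chain beyond time $n$ by constants, with $w_i=1$ and $c_i=0$. Put

$$t_0=r,\qquad t_{j+1}=\min\{u:\ell(t_j,u)\ge L\},\qquad Y_j=X_{t_j}.$$

Let $I_j=\{i>r:t_j\le i<t_{j+1}\}$ and $C_j=\sum_{i\in I_j}c_i$. By construction,

$$\sum_{t_j<i<t_{j+1}}\frac1{w_i}\le L,\qquad\sum_{i\in I_j}\frac1{w_i}\le1+L,\qquad C_j\le8.\tag{10}$$

By (5) with restart time $0$, the chain $(Y_j)$ satisfies the assumption of the previous subsection.

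For $k\ge2$, write $k'=\lfloor k/2\rfloor$ and $\theta_{j,k}(x)=\vartheta_{t_j,x}(t_{j+k'},t_{j+k})$. By (5), $\mathbb E\,\theta_{j,k}(Y_j)\le z^{12k'}$. Define

$$D_j=\{x:2\theta_{j,k}(x)\le z^{k'}\text{ for all }k\ge2\}.$$

Markov's inequality gives $\mathbb P(Y_j\notin D_j)\le\sum_{k\ge2}2z^{11k'}\le z^3/2$. Take $G_j$ and $N_j$ from Lemma 4, and set

$$\varepsilon_{j,k}(x)=\mathbb P_{t_j,x}(N_j>k')+2\theta_{j,k}(x).$$

Then

$$\varepsilon_{j,k}\le2z^{k'}\ \text{ on }G_j,\qquad\mathbb E\,\varepsilon_{j,k}(Y_j)\le2z^{k'}.\tag{11}$$

**Step 3: One martingale increment.** Let $V_i=\mathbb E[f\mid X^i]$. Fix $j$, and let $S=t_{j+N_j}$, a bounded stopping time. Put

$$b_j=\sum_{t_j<i<t_{j+2}}c_i,\qquad A_{j,k}=C_j+\dots+C_{j+k}.$$

We claim that

$$\mathbb E\big[e^{V_S-V_{t_j}}\mid X^{t_j}\big]\le e^{b_j^2/8}+\sum_{k\ge2}e^{8(k+1)}A_{j,k}^2\,\varepsilon_{j,k}(Y_j).\tag{12}$$

Fix the path up to time $t_j$, with final state $x$. In the rest of this step, expectations are taken under $\mathbb P_{t_j,x}$.

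For $k\ge2$, let $f^{(k)}$ be the infimum of $f$ over the coordinates $t_j<i<t_{j+k}$. Set $d_1=f-f^{(2)}$ and $d_k=f^{(k)}-f^{(k+1)}$ for $k\ge2$. Up to a constant, $f$ is the finite sum of the $d_k$. We have $0\le d_1\le b_j$. For $k\ge2$ we have $0\le d_k\le C_{j+k}$, and $d_k$ depends only on the coordinates from time $t_{j+k}$ onwards.

Consider the centred martingales $W_k(i)=\mathbb E[d_k\mid X^i]-\mathbb Ed_k$. Then $V_S-V_{t_j}=\sum_kW_k(S)$. Hoeffding's lemma gives $\mathbb Ee^{W_1(S)}\le e^{b_j^2/8}$.

For $k\ge2$, put $s=t_{j+k'}$. The Markov property and (6) give $\mathbb E|W_k(s)|\le2C_{j+k}\theta_{j,k}(x)$. By optional sampling, $\mathbb E|W_k(S\wedge s)|\le\mathbb E|W_k(s)|$. Therefore

$$\mathbb E|W_k(S)|\le C_{j+k}\,\mathbb P(S>s)+\mathbb E|W_k(s)|\le C_{j+k}\,\varepsilon_{j,k}(x).$$

The partial sums $\Delta_k=W_1(S)+\dots+W_k(S)$ satisfy $|\Delta_k|\le A_{j,k}\le8(k+1)$. The mean value theorem thus gives

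$$\big|e^{\Delta_k}-e^{\Delta_{k-1}}-W_k(S)\big|\le|W_k(S)|\,A_{j,k}\,e^{8(k+1)}.$$

Take expectations, use $\mathbb EW_k(S)=0$, and sum over $k\ge2$. This proves (12).

**Step 4: Summation.** Define

$$\gamma_j=\frac{b_j^2}8+\sum_{k\ge2}2z^{k'}e^{8(k+1)}A_{j,k}^2.$$

By (11), the right-hand side of (12) is at most $e^{\gamma_j}$ when $Y_j\in G_j$. Its expectation is also at most $e^{\gamma_j}$.

The state at time $S$ is good. Backward induction therefore gives

$$\mathbb E\big[e^{f-V_{t_j}}\mid X^{t_j}\big]\le\exp\Big(\sum_{i\ge j}\gamma_i\Big)\qquad\text{on }\{Y_j\in G_j\}.$$

For the first increment we use the bound in expectation instead, and obtain $\mathbb Ee^{f-V_r}\le\exp(\sum_{j\ge0}\gamma_j)$.

It remains to sum the $\gamma_j$. Write $v=\sum_{i>r}w_ic_i^2$. Apply the Cauchy–Schwarz inequality to $b_j$, with weight $w_i$ at $i=t_{j+1}$ and weight $w_i/2$ at the other indices. By (10), the reciprocal weights sum to at most $1+4L$. Each time $t_m$ occurs in at most one $b_j$, and every other index occurs in at most two. Hence

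$$\sum_jb_j^2\le(1+4L)v.$$

Similarly, $\sum_jC_j^2\le(1+L)v$, and so $\sum_jA_{j,k}^2\le(k+1)^2(1+L)v$. Finally, group the terms by $m=k'$ and use $(m+1)^2\le4^m$ and $z\le e^{-40}$:

$$16\sum_{k\ge2}(k+1)^2e^{8(k+1)}z^{k'}\le128\,e^{16}\sum_{m\ge1}(4e^{16}z)^m\le e^{39}z.$$

Thus $\sum_j\gamma_j\le M_0v/8$, which proves (7). ∎

## Appendix B: Proof of Theorem 2

### A. Construction

Let $N=2^{n-1}$. Choose an integer $q$ so large that

$$e^{2nN/q}\le2,\qquad NnR\,e^{-q/8}\le\tfrac1{20}.$$

Put $\rho=1/q$ and $d=q^{2R+1}$, and recall the kernels $P_\rho$ from Section IV-A.

We first define a *thread* $Z_1,\dots,Z_n$. Declare the edges $(j,j+1)$ open independently with probability $1/2$. Draw a label $U_1$ uniformly from $\{\pm1\}^d$. Obtain $U_{j+1}$ from $U_j$ through $P_\rho$ if the edge between them is open, and draw it afresh otherwise. Set $Z_j=U_j$, except that $Z_j$ equals a blank symbol $\dagger$ in two cases:

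- $j\le R$, and some edge between $1$ and $j$ is closed;
- $j>n-R$, and some edge between $j$ and $n$ is closed.

The law of a thread is invariant under time reversal. We record two further properties.

**(a) Contraction.** The sequence $Z_1,\dots,Z_{n-R}$ is a Markov chain whose kernels have Dobrushin coefficient at most $1/2$.

Indeed, in the steps up to time $R$, a blank stays blank, while a label either passes through $P_\rho$ or becomes blank, with equal probabilities. In the later steps, a label passes through $\frac12(P_\rho+P_0)$, and a blank at time $R$ is followed by a uniform label. In each step, all transition laws thus share a component of mass $1/2$.

By symmetry, the same holds for $Z_n,\dots,Z_{R+1}$. The two sides of time $R+1$ are independent given $Z_{R+1}=U_{R+1}$, so the whole thread is Markov.

**(b) Near independence across a gap.** If $1\le a<b\le n$ and $b-a>R$, then

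$$H_2\big(\mathcal P_{Z_{\le a},Z_{\ge b}}\,\big\|\,\mathcal P_{Z_{\le a}}\otimes\mathcal P_{Z_{\ge b}}\big)\le e^{1/q}.$$

Indeed, $a<n-R$ and $b>R$, so $Z_{\le a}\to U_a\to U_b\to Z_{\ge b}$ is a Markov chain. The kernel from $U_a$ to $U_b$ is a mixture of $P_0$ and $P_{\rho^{b-a}}$. Data processing and convexity give the bound $(1+\rho^{2R+2})^d\le e^{1/q}$.

Now take independent threads $Z^{v,l}$, for offsets $v\in\mathbb Z$ and $1\le l\le N$, and define

$$X_i=\big(Z_j^{\,i-j,\,l}\big)_{1\le j\le n,\ 1\le l\le N}.$$

At each step every thread advances, $N$ threads finish, and $N$ new ones begin. Hence $X$ is a stationary, time-homogeneous Markov chain on a finite space.

### B. Concentration after deleting an interval

Delete $2R$ consecutive times from $\{1,\dots,n\}$. This leaves a left and a right interval, possibly empty, each of length at most $n-2R$. Let $\mathcal P$ be the joint law of the variables in the two intervals, and let $\mathcal Q$ be the product of their two laws. Fewer than $2nN$ threads are involved, so (b) gives $H_2(\mathcal P\|\mathcal Q)\le2$.

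Under $\mathcal Q$, the left and right pieces of all the threads are mutually independent. Each piece has length at most $n-2R$. In the time of its own thread, it therefore lies in $[1,n-R]$ or in $[R+1,n]$.

Collect the pieces of the first kind into a process $F$, and the remaining pieces into a process $B$. Pad each piece with a constant at the times when it is absent. By (a), Example 1 applies to $F$ and to the time reversal of $B$. By Theorem 1, both satisfy (7) at $r=0$ with constant $8000$.

The processes $F$ and $B$ are independent, and $f$ has bounded differences $c_i$ in each. Integrating over one and then the other adds the two constants. Hence

$$\mathcal Q(|f-\mathcal Q(f)|\ge t)\le2\exp\left(-\frac{t^2}{8000\sum_ic_i^2}\right).$$

The change of measure (4), with $\alpha=2$, proves the first assertion with $m_f=\mathcal Q(f)$.

### C. Failure of concentration on the full trajectory

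Consider the $N$ threads with offset $0$. Call a thread *complete* if all its edges are open. Since $N\ge4$, the probability that none is complete is

$$(1-1/N)^N\in[0.31,\,0.37].$$

Say that two labels *match* if their inner product is at least $q^{R+1}/2$. Call an outcome *regular* if, in each of these threads and for all $i<j\le i+R$, the labels $U_i$ and $U_j$ match exactly when all the edges between them are open.

Given the edges, $\langle U_i,U_j\rangle$ is a sum of $d$ independent signs. Its mean is at least $d\rho^R=q^{R+1}$ if the edges between $i$ and $j$ are all open, and is $0$ otherwise. By Hoeffding's inequality and a union bound, the outcome is irregular with probability at most $NnRe^{-q/8}\le1/20$.

Let $E_1$ be the set of trajectories produced by regular outcomes with a complete thread. Let $E_0$ be the set produced by regular outcomes without one. Both have probability at least $1/4$. We claim that their Hamming distance $d_H(E_1,E_0)$ is at least $R$.

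Suppose that $x^n\in E_1$ and $y^n\in E_0$ differ at fewer than $R$ times. The times $i_1<\dots<i_m$ at which they agree then satisfy

$$i_1\le R,\qquad i_m>n-R,\qquad i_{k+1}-i_k\le R.$$

A complete thread of $x^n$ shows a label at each of these times, and consecutive labels match. The corresponding thread of $y^n$ shows the same labels. By regularity, all its edges between $i_1$ and $i_m$ are open. It is not blank at $i_1\le R$ or at $i_m>n-R$, so its remaining edges are open too. This thread is therefore complete, a contradiction.

The function $f(x^n)=\min\{R,\ d_H(x^n,E_1)\}$ satisfies (1) with $c_i=1$. It vanishes on $E_1$ and equals $R$ on $E_0$, which proves the second assertion. ∎
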